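# Tight Variance-Aware Regret Bounds for Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of stochastic convex bandits depends on the variance of the noise. The loss is an arbitrary bounded convex function on a convex body in $\mathbb R^d$. The variance $\sigma_k^2$ at round $k$ is hidden and may depend on the action and the history. Let $V=\sum_{k=1}^K\sigma_k^2$.

- We give an efficient algorithm with regret $\widetilde O(d^{1.5}\sqrt V+d^3)$. It needs no knowledge of $V$, and no smoothness or curvature.
- We prove an $\Omega(d^{1.5}\sqrt V)$ lower bound, so the leading term is optimal up to logarithmic factors.
- For Bernoulli losses whose mean vanishes at the optimum, we show that the minimax regret is $\widetilde\Theta(d^3)$.

The proofs rest on a nearly unbiased estimator of the reciprocal of the loss, a Gaussian potential lemma that survives non-convex transformations, and a symmetry argument that limits what can be learned about a hidden subspace.

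## 1 Introduction

Zhang, Yang, Ji and Du (2021) asked whether one bandit algorithm can have nearly constant regret without noise and $\sqrt K$-type regret in the worst case. For linear bandits they answered this with an $\widetilde O(d^{4.5}\sqrt V+d^5)$ bound, which Zhao et al. (2023) improved to $\widetilde O(d\sqrt V+d)$.

Extensions beyond linear losses pay for the eluder dimension and the metric entropy of the function class (Jia et al., 2024; Pacchiano, 2025). They give no polynomial bound for convex functions, whose metric entropy is exponential in $d$. Yet both extremes are tractable for convex losses. Without noise, $\widetilde O(d^2)$ evaluations locate a minimizer (Protasov, 1996). With constant noise, regret $\widetilde O(d^{1.5}\sqrt K)$ is attainable (Lattimore and György, 2023; Bakhtiari et al., 2026). This leads to our question:

> **Does convexity alone permit variance-aware regret, and what is the optimal dependence on the dimension?**

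### 1.1 Our Contributions

**Upper Bound.** Theorem 2 gives regret $\widetilde O(d^{1.5}\sqrt V+d^3)$ on every convex body. This recovers $\widetilde O(d^{1.5}\sqrt K)$ in the worst case. It also implies a small-loss bound, polylogarithmic regret under vanishing noise, and a horizon-free bound for a nonparametric control problem.

**Lower Bound.** Theorem 8 shows that every algorithm can be forced to incur regret $\Omega(d^{1.5}\sqrt V)$, even if it knows $V$. Hence the minimax regret under a variance budget $V$ is
$$\widetilde\Theta\big(d^{1.5}\sqrt V\big)\qquad\text{for } d^3\le V\le e^{cd}\text{ and }K\ge 16d^3V.$$
In this range, convex losses cost a factor $\sqrt d$ more than the $\widetilde O(d\sqrt V)$ rate for linear losses.

### 1.2 Main Difficulties and Technical Innovations

**Limitations of Existing Methods.** Variance-aware confidence sets need a small net of the function class, and convex functions have none. Newton-type methods for convex bandits need no net, but their estimators fluctuate with the loss itself. A convex function can be flat on most of a Gaussian and very steep on the rest, so this fluctuation can far exceed the mean regret even without noise.

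**Reciprocal Estimation.** We measure every action to a precision proportional to its distance from a lower bound on the optimal loss. A measurement that meets total variance $v$ then costs $\widetilde O(1+\sqrt v)$ regret, so $N$ measurements cost $\widetilde O(\sqrt{NV}+N)$. A stopped sample mean would be too biased for our purpose. We construct a nearly unbiased estimator of the *reciprocal* of that distance.

**A Potential Lemma without Convexity.** Reciprocals at geometrically spaced levels combine into a bounded function that behaves like the logarithm of the loss. This controls the fluctuation but destroys convexity. The next lemma shows that the Newton analysis needs only monotonicity along rays from the minimizer, and approximate monotonicity along rays from the current iterate.

**Lemma 1 (Gaussian Potential Lemma).** *Let $g:\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, and let $v\in\mathbb R^d$ and $r,L\ge0$. Suppose that almost everywhere*
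$$R(z):=\langle\nabla g(z),z\rangle\ge-r,\qquad D(z):=\langle\nabla g(z),z-v\rangle\ge0,\qquad|\langle\nabla g(z),v\rangle|\le L.$$
*Let $0<\kappa\le1\le\iota$ and $\lambda>0$ satisfy $\lambda\|v\|\le\kappa/\sqrt{2\iota}$. Then, for $Z\sim N(0,I)$,*
$$\mathbb E\Big[g(Z)\Big(2\langle Z,v\rangle+\lambda\big(\langle Z,v\rangle^2-\|v\|^2\big)-(2+\kappa)\big(\|Z\|^2-d\big)\Big)\Big]\le-\mathbb E D(Z)+2\kappa r+Le^{-\iota}.$$

With this lemma, $N=\widetilde O(d^3)$ measurements suffice. Its proof is in Appendix B.

**Splitting a Hidden Matrix.** In our hard instance, the learner must explore the kernel of an unknown matrix $A$ through noisy values of $\|Ax\|$. By rotational symmetry, half of the rows predict $\|Ax\|$ to relative error $d^{-1/2}$ at every adaptively chosen action. A measurement with constant relative noise therefore reveals only $O(1/d)$ nats about the other half, whereas the learner needs $\Omega(d^2)$ nats.

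## 2 Related Work

**Variance-Aware Learning.** For linear bandits, see Zhang et al. (2021), Kim et al. (2022) and Zhao et al. (2023). These works allow changing action sets, while ours is fixed. Zhang et al. (2021) also used variance adaptivity to obtain horizon-free reinforcement learning with function approximation, and our Corollary 4 follows their route.

**Convex Bandits.** Agarwal et al. (2011) obtained the first $\mathrm{poly}(d)\sqrt K$ bound in the stochastic setting. Our Gaussian update descends from the second-order method of Lattimore and György (2023). Our extension of the loss beyond the action set follows Fokkema et al. (2024). The closest noise-dependent result we know is by Zhan et al. (2025), who obtain polylogarithmic regret when the loss grows quadratically and the noise vanishes linearly near the minimizer. Corollary 3 needs no growth condition.

**Lower Bounds.** Hiding the objective in a thin tube around an unknown subspace is not our idea. It appears in recent work on convex bandits with constant-variance noise (Rajaraman, 2026; see also arXiv:2612.50388). Our additions are the splitting argument and a noise process whose variance tracks the loss while revealing little about it.

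**Other Tools.** Updating a Gaussian from monotonically transformed values is the principle of natural evolution strategies (Wierstra et al., 2014). Our estimator is a stochastic Neumann series with self-normalized step sizes. Lemma 9 uses the trace and log-determinant potential of Byrd and Nocedal (1989).

## 3 Preliminaries

**Notations.** We write $\mathbb B(r)$ for the Euclidean ball of radius $r$, $\|x\|_P^2=x^\top Px$, and $\Pi_S$ for the orthogonal projection onto a subspace $S$. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides powers of $\log(dK/\delta)$, where $\delta\le1/2$ is the failure probability.

**Convex Bandits.** The learner knows a convex body $\mathcal X\subset\mathbb R^d$ and the number of rounds $K\ge2$. The unknown loss $f:\mathcal X\to[0,1]$ is convex. At round $k$ the learner plays $x_k\in\mathcal X$ and observes $y_k=f(x_k)+\varepsilon_k\in[-1,1]$. Given the history and $x_k$, the noise $\varepsilon_k$ has mean zero and variance $\sigma_k^2$. With $f^*=\inf f$, define
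$$\mathfrak R^t=\sum_{k\le t}\big(f(x_k)-f^*\big),\qquad V_t=\sum_{k\le t}\sigma_k^2.$$

By John's theorem, we may choose affine coordinates in which $\mathbb B(1)\subseteq\mathcal X\subseteq\mathbb B(d)$. Let $\gamma$ be the gauge function of $\mathcal X$. We extend the loss to $\mathbb R^d$ by
$$p(x)=\max\Big\{1,\frac{\gamma(x)}{1-1/K}\Big\},\qquad F(x)=p(x)\,f\Big(\frac{x}{p(x)}\Big)+K\big(p(x)-1\big),\qquad F^*=\inf F.$$

## 4 Algorithm and Theory for Convex Bandits

Fix a small absolute constant $c_0$ and then a large absolute constant $C_0$. Set
$$\iota=\Big\lceil C_0\log\frac{dK}{\delta}\Big\rceil,\quad\zeta=e^{-\iota},\quad\eta=\frac{c_0}{d\iota},\quad\lambda=\frac{c_0}{d\iota^2},\quad n=\Big\lceil\frac{8000\,d\iota^2}{\eta\lambda}\Big\rceil.$$

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 satisfies, for all $t\le K$,*
$$\mathfrak R^t\le C\big(d^{1.5}\iota^{5.5}\sqrt{V_t}+d^3\iota^{11}\big).$$

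**Corollary 3.** *If $\sigma_k^2\le\sigma^2+\rho\,(f(x_k)-f^*)$ for unknown $\sigma$ and $\rho$, the regret is $\widetilde O(d^{1.5}\sigma\sqrt K+(1+\rho)d^3)$. If $y_k\in[0,1]$, it is $\widetilde O(d^{1.5}\sqrt{Kf^*}+d^3)$.*

For the next corollary, consider $K$ episodes of at most $H$ steps each. An arbitrary unknown Markov chain generates nonnegative rewards that sum to at most $1$ per episode. At every step the agent chooses a control $x\in\mathcal X$. With probability $f(x)$, an observed failure ends the episode.

**Corollary 4.** *In this problem, expected regret $\widetilde O(d^{1.5}\sqrt K)\cdot\mathrm{polylog}(H)$ is attainable.*

### 4.1 Main Algorithm

Algorithm 1 estimates $1/(F(x)-c)$ by playing one action repeatedly. Its step sizes shrink as noise accumulates.

**Algorithm 1: $\mathrm{Recip}(x,c)$**

1. Set $p=p(x)$, $\bar c=(c-K(p-1))/p$, $B=1+|\bar c|$ and $U_0=1$.
2. For $i=1,2,\dots$:
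   - Set $\alpha_i=\big(100\,\iota\sqrt{B^2+\sum_{j<i}z_j^2}\big)^{-1}$.
   - Play $x/p$, observe $y$, and set $z_i=y-\bar c$ and $U_i=(1-\alpha_iz_i)U_{i-1}$.
3. At the first $m$ with $U_m\le\zeta$, return $p^{-1}\sum_{i\le m}\alpha_iU_{i-1}$.

Algorithm 2 maintains a lower bound $b<F^*$. Each phase minimizes $F-b$ to within a constant factor and then raises $b$.

**Algorithm 2: VANS (Variance-Aware Newton Search)**

Start with $b=-1$. Repeat the following phase until the $K$ rounds are used.

1. Perform $\iota$ runs. A run starts from $\mu=0$ and $P=\zeta I$, and repeats these steps $n$ times.
   - Compute $a=1/\mathrm{Recip}(\mu,b)$ and record the pair $(\mu,a)$.
   - Draw $Z\sim N(0,I)$, draw $j$ uniformly from $\{0,\dots,\iota-1\}$, and put $X=\mu+P^{-1/2}Z$.
   - Compute $W=\max\{0,\;1-2^{j-1}a\cdot\mathrm{Recip}(X,b-2^ja)\}$.
   - Put $\tilde\mu=\mu-\eta WP^{-1/2}Z$ and $\tilde P=P^{1/2}\big(I+\eta\lambda W(ZZ^\top-I)\big)P^{1/2}$.
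   - Update $\mu\leftarrow\arg\min_{x\in\mathbb B(d)}\|x-\tilde\mu\|_{\tilde P}$ and $P\leftarrow\tilde P+\zeta I$.
2. Let $(\hat\mu,\hat a)$ be the pair recorded in this phase with the smallest $a$.
3. If $\hat a\le1/K$, play $\hat\mu/p(\hat\mu)$ in all remaining rounds. Otherwise set $b\leftarrow b+\hat a/2$.

Since $W\in[0,1]$, the matrix $\tilde P$ is positive definite. Each step needs only the gauge of $\mathcal X$, linear algebra on $d\times d$ matrices, and a projection onto a ball.

### 4.2 Proof Sketch of Theorem 2

The proof combines three lemmas, which are proved in Appendix C.

**Lemma 5.** *The function $F$ is convex and $4K$-Lipschitz, and $F(x)\ge f(x/p(x))\ge F^*$ for all $x$. It has a minimizer $x^*\in\mathbb B(d)$, and $0\le F^*\le\min\{1,f^*+1/K\}$.*

**Lemma 6.** *Let $c\le F^*-1/(10K)$ and $\hat T=\mathrm{Recip}(x,c)$. Conditionally on the past, there is an event $\mathcal G$ of probability at least $1-2\zeta$ with the following properties.*

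1. *On $\mathcal G$, we have $0.95\le(F(x)-c)\hat T\le1.06$.*
2. *On $\mathcal G$, for every $m$ up to the length of the call,*
$$m\big(f(x/p(x))-F^*\big)\le C\iota^2\Big(\sum_{i\le m}\varepsilon_i^2\Big)^{1/2}+C\iota^4,$$
*where $\varepsilon_i$ is the noise in the $i$-th round of the call.*
3. *$\big|(F(x)-c)\,\mathbb E[\hat T\mathbf 1_{\mathcal G}]-1\big|\le6\zeta$.*

**Lemma 7.** *Suppose $1/(10K)\le F^*-b\le2$. Then, with conditional probability at least $1/2$, a run records a point $\mu$ with $F(\mu)-b\le\frac32(F^*-b)$.*

By Lemma 7, each phase shrinks $F^*-b$ by a constant factor with high probability. The algorithm therefore makes $\widetilde O(d^3)$ calls to Recip. Summing Lemma 6(2) over these calls and applying the Cauchy–Schwarz inequality gives the theorem.

## 5 Lower Bound for Convex Bandits

**Theorem 8.** *There are absolute constants $c,d_0>0$ such that the following hold for $d\ge d_0$, $\mathcal X=\mathbb B(1)$ and every algorithm.*

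*(a) Let $0<V\le e^{cd}$ and $K\ge d^3\max\{V,16d^3\}$. Some instance has $V_K\le V$ almost surely and $\mathbb E\mathfrak R^K\ge d^{1.5}\sqrt V/12$.*

*(b) Let $K\ge d^6$. Some instance with $y_k\sim\mathrm{Bernoulli}(f(x_k))$ and $f^*=0$ has $\mathbb E\mathfrak R^K\ge d^3/6$.*

The hard loss is a multiple of
$$g(x)=\max\big\{\|Ax\|,\ \epsilon(1-2\langle u,x\rangle)\big\},\qquad\epsilon=d^{-3}.\tag{1}$$
The unit vector $u$ affects the observations only near $\ker A$. To optimize, the learner must therefore find $\Omega(d)$ independent directions near $\ker A$.

We want the variance at $x$ to be proportional to $\|Ax\|+\epsilon$, so that the learner cannot exhaust the budget cheaply. An exactly proportional variance would reveal the loss. We instead use an approximation that changes rarely.

**Lemma 9 (Lazy Approximation).** *Let $\epsilon^2I\preceq M\preceq I$ be a $(d+1)\times(d+1)$ matrix, and start with $\hat M=I$. Upon receiving a vector $z\ne0$, repeat the update*
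$$\hat M^{-1}\leftarrow\hat M^{-1}+\alpha\,\frac{zz^\top}{z^\top\hat Mz}$$
*as long as $r=z^\top Mz/z^\top\hat Mz\notin[1/4,4]$. Here $\alpha=1$ if $r<1/4$, and $\alpha=-1/2$ if $r>4$. Any sequence of vectors causes $O(d\log(2/\epsilon))$ updates in total.*

Thus the variances carry only $\widetilde O(d)$ nats. The full proof is in Appendix D.

## 6 Discussions

Convexity alone permits variance-aware regret, and the optimal coefficient of $\sqrt V$ is $d^{1.5}$ up to logarithms. Two limitations remain.

First, our bounds do not match for $V\ll d^3$. Theorem 8(b) shows that the $d^3$ term in the small-loss bound is necessary. It does not exclude a bound of $\widetilde O(d^{1.5}\sqrt V+d^2)$, which would match Protasov's method in the noiseless case.

Second, the lower bound needs $K\ge d^3V$. It says nothing about the constant-variance regime $V\asymp K$.

## Appendix A. Technical Lemmas

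**Lemma 10.** *Let $\xi_i$ be adapted, with $|\xi_i|\le1/2$ and conditional means $\bar\xi_i$. With probability at least $1-\zeta$, for all $m$,*
$$\sum_{i\le m}(\xi_i-\bar\xi_i)\le\sum_{i\le m}\xi_i^2+\iota.$$

*Proof.* We have $e^{\xi-\xi^2}\le1+\xi$ for $\xi\ge-1/2$ (Cesa-Bianchi et al., 2007). Hence $\exp\sum_{i\le m}(\xi_i-\bar\xi_i-\xi_i^2)$ is a supermartingale. Apply Ville's inequality. ∎

We also use two standard facts. Gaussian integration by parts gives, for bounded Lipschitz $g$ and symmetric $M$,
$$\mathbb E[g(Z)\langle Z,v\rangle]=\mathbb E\langle\nabla g(Z),v\rangle,\qquad\mathbb E[g(Z)(Z^\top MZ-\operatorname{tr}M)]=\mathbb E\langle\nabla g(Z),MZ\rangle.\tag{2}$$
The data processing inequality gives, for any event $\mathcal E$,
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{3}$$

## Appendix B. Proof of Lemma 1

Note that $\langle\nabla g,v\rangle=R-D$. By (2), the left side equals
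$$\mathbb E\big[(2+\lambda\langle Z,v\rangle)(R-D)-(2+\kappa)R\big].$$
Let $\chi$ be $\lambda\langle Z,v\rangle$ clipped to $[-\kappa,\kappa]$. The variable $\lambda\langle Z,v\rangle$ is a centered Gaussian with standard deviation at most $\kappa/\sqrt{2\iota}$, so $\mathbb E|\lambda\langle Z,v\rangle-\chi|\le e^{-\iota}$. Replacing it by $\chi$ therefore changes the expectation by at most $Le^{-\iota}$. The integrand becomes
$$(\chi-\kappa)R-(2+\chi)D\le2\kappa r-D,$$
because $-2\kappa\le\chi-\kappa\le0$ and $2+\chi\ge1$. ∎

## Appendix C. Missing Proofs in Section 4

For the analysis, we continue the interaction after round $K$ with zero noise, so that every call with $c<F^*$ terminates. We call a quantity *negligible* if it is at most a fixed polynomial in $(d,K,\iota)$ times $e^{-\iota/2}$. For large $C_0$, such quantities are smaller than every inverse polynomial needed below.

### C.1 Proof of Lemma 5

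The perspective $\phi(x,s)=sf(x/s)$ is jointly convex on $\{s>0,\ s\ge\gamma(x)\}$ and lies in $[0,s]$. If $s\ge p(x)$, then $(x,(1-1/K)s)$ is in this domain. The slopes of $\phi(x,\cdot)$ to the right of $s$ are therefore at least
$$\frac{\phi(x,s)-\phi(x,(1-1/K)s)}{s/K}\ge-K.$$
Hence $F(x)=\min_{s\ge p(x)}\{\phi(x,s)+K(s-1)\}$. This is a partial minimum of a convex function over a convex set, so $F$ is convex. Since $0\le F(x)\le2K(1+2\|x\|)$, convexity implies that $F$ is $4K$-Lipschitz.

On $\mathcal X'=(1-1/K)\mathcal X$ we have $F=f$. Also $x/p(x)\in\mathcal X'$ and $F(x)\ge f(x/p(x))$, so $F$ attains its minimum on $\mathcal X'$. Finally, $f((1-1/K)x)\le f(x)+1/K$ for all $x\in\mathcal X$. ∎

### C.2 Proof of Lemma 6

Put $h=f(x/p)-\bar c=(F(x)-c)/p$. The number $\bar c$ is a convex combination of $c$ and $-K$, so $\bar c\le F^*-1/(10K)$. Consequently
$$h\ge\tfrac1{10K},\qquad f(x/p)-F^*\le\min\{1,h\},\qquad h\le B\le h+2.$$
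Moreover $z_i=h+\varepsilon_i$ and $|z_i|\le B$. Define $S_m=\sum_{i\le m}\alpha_i$ and $T_m=\sum_{i\le m}\alpha_iU_{i-1}$, and consider the inequality
$$|\log U_m+hS_m|\le0.04.\tag{4}$$
Let $\nu$ be the first $m$ at which the call stops or (4) fails. Let $\mathcal G$ be the event that (4) holds at $\nu$.

*Length of the call.* Let $m\le\nu$. Then $U_{m-1}>\zeta$ and (4) holds at $m-1$, so $hS_m\le2\iota$. Since $S_m\ge m\alpha_m$,
$$mh\le200\,\iota^2\Big(B^2+2mh^2+2\sum_{i\le m}\varepsilon_i^2\Big)^{1/2}.$$
Solving for $m$ gives
$$m\le\frac{C\iota^2}{h}\Big(1+\Big(\sum_{i\le m}\varepsilon_i^2\Big)^{1/2}\Big)+C\iota^4.$$
Multiplying by $\min\{1,h\}$ proves part 2. Since $|\varepsilon_i|\le2$, the same inequality gives $\nu\le C\iota^4K^2<e^\iota-1$.

*Probability of $\mathcal G$.* Using $s\le2\log(1+s)$ on $[0,1]$ and telescoping, we get, for $m\le\nu$,
$$\sum_{i\le m}\alpha_i^2z_i^2\le\frac{2\log(1+m)}{(100\iota)^2}\le\frac2{10^4\iota}.$$
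Apply Lemma 10 to $\xi_i=\pm50\iota\alpha_iz_i$. With probability at least $1-2\zeta$, we have $|\sum_{i\le m}\alpha_iz_i-hS_m|\le0.03$ for all $m\le\nu$. Also $|\log U_m+\sum_{i\le m}\alpha_iz_i|\le\sum_{i\le m}\alpha_i^2z_i^2\le0.01$. Together these give (4).

*Accuracy.* Since $h\alpha_i\le0.01$, the number $h\alpha_ie^{-hS_{i-1}}$ lies between $1$ and $1.01$ times $e^{-hS_{i-1}}-e^{-hS_i}$. Using (4) at all times before $\nu$,
$$e^{-0.04}\big(1-e^{-hS_\nu}\big)\le hT_\nu\le1.01\,e^{0.04}.$$
On $\mathcal G$ we have $e^{-hS_\nu}\le2\zeta$ and $hT_\nu=(F(x)-c)\hat T$. This proves part 1.

*Bias.* The process $U_m+hT_m$ has increments $-\alpha_mU_{m-1}\varepsilon_m$, so it is a martingale. As $\nu$ is bounded, $\mathbb E[U_\nu+hT_\nu]=1$. We always have $0\le U_\nu+hT_\nu\le2.2$, and $U_\nu\le\zeta$ on $\mathcal G$. This proves part 3. ∎

### C.3 Proof of Lemma 7

Write $h=F-b$, $h^*=F^*-b$, $v=P^{1/2}(x^*-\mu)$ and $\kappa=10^{-3}$. Define the potential
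$$\Psi=\|v\|^2+\frac{2+\kappa}{\lambda}\big(\zeta\operatorname{tr}P-\log\det(\zeta P)\big).$$
Since $s-\log s\ge s/2$, we have $\|v\|^2\le\Psi$ and $\zeta\operatorname{tr}P\le\lambda\Psi$. Initially $\Psi\le\Psi_0:=5d\iota/\lambda$.

Condition on the history up to the computation of $a$ in some step, and let $\Psi'$ be the potential after that step.

**Claim.** *If $\Psi\le8\Psi_0$, $h(\mu)>\frac32h^*$ and $0.9h(\mu)\le a\le1.1h(\mu)$, then $\mathbb E\Psi'\le\Psi-\eta/(200\iota)$.*

*Step 1: the transformed loss.* Put $a_j=2^ja$ and
$$\psi(s)=1-\frac1{2\iota}\sum_{j=0}^{\iota-1}\frac{a_j}{s+a_j},\qquad g(z)=\psi\big(h(\mu+P^{-1/2}z)\big).$$
The truncation in $W$ is inactive on the event of Lemma 6. Hence $|\mathbb E[W\mid Z]-g(Z)|\le C\zeta$. We also have
$$0\le\psi'(s)\le\frac1{\iota a}\quad(s\ge0),\qquad s\psi'(s)\ge\frac1{9\iota}\quad(a/2\le s\le2^\iota a).$$
For the last bound, keep one term with $s/a_j\in[1/2,2]$. Since $a\ge0.09/K$, the function $\psi\circ h$ is $50K^2$-Lipschitz.

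*Step 2: the hypotheses of Lemma 1.* By convexity of $h$,
$$R(Z)=\psi'(h(X))\langle\nabla h(X),X-\mu\rangle\ge-\psi'(h(X))\,h(\mu)\ge-2/\iota,$$
$$D(Z)=\psi'(h(X))\langle\nabla h(X),X-x^*\rangle\ge\psi'(h(X))\big(h(X)-h^*\big)\ge0.$$
Next, $|\langle\nabla g,v\rangle|\le50K^2\|x^*-\mu\|\le100K^2d$. Finally, $\lambda^2\|v\|^2\le40d\iota\lambda\le\kappa^2/(2\iota)$ for small $c_0$.

*Step 3: a lower bound on $\mathbb ED$.* By convexity and the symmetry of $Z$, we have $h(X)\ge h(\mu)$ with probability at least $1/2$. With probability at least $0.9$ we have $\|Z\|^2\le10d$. In that case, since $P\succeq\zeta I$,
$$h(X)\le2+4K\big(2d+\sqrt{10d}\,e^{\iota/2}\big)\le2^\iota a.$$
When both events occur, $h(X)-h^*\ge h(X)/3$, and so $D\ge1/(27\iota)$. Thus $\mathbb ED\ge1/(70\iota)$.

*Step 4: the drift.* Let $E=ZZ^\top-I$. Then
$$\|x^*-\tilde\mu\|_{\tilde P}^2=(v+\eta WZ)^\top(I+\eta\lambda WE)(v+\eta WZ).$$
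The eigenvalues of $\eta\lambda WE$ are at least $-1/2$, so
$$\log\det\tilde P\ge\log\det P+\eta\lambda W\operatorname{tr}E-\eta^2\lambda^2\|E\|_F^2.$$
The projection does not increase the $\tilde P$-distance to $x^*$. Adding $\zeta I$ raises the potential by at most $4d^2\zeta+3d\zeta^2/\lambda$, which is negligible. Expanding, we obtain
$$\Psi'-\Psi\le\eta W(q_1+q_2)+q_3+\text{negligible},$$
where $q_1$ is the polynomial that multiplies $g(Z)$ in Lemma 1, and
$$q_2=(2+\kappa)\,\zeta\,(Z^\top PZ-\operatorname{tr}P),$$
$$q_3=\eta^2\big(\|Z\|^2+2\lambda|Z^\top Ev|+\eta\lambda|Z^\top EZ|+3\lambda\|E\|_F^2\big).$$

Gaussian moment bounds, with $\lambda\|v\|\le1$ and $\lambda d\le1$, give $\mathbb Eq_3\le C\eta^2d\le\eta/(400\iota)$. Both $\mathbb E|q_1|$ and $\mathbb E|q_2|$ are polynomial in $(d,\iota)$. Replacing $W$ by $g(Z)$ therefore has a negligible effect on the expectation. By (2),
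$$|\mathbb E[g(Z)q_2]|\le3\zeta\cdot50K^2\sqrt{\operatorname{tr}P}\le150K^2\sqrt{\zeta\lambda\Psi},$$
which is negligible. By Lemma 1 and Steps 2 and 3,
$$\mathbb E[g(Z)q_1]\le-\frac1{70\iota}+\frac{4\kappa}{\iota}+100K^2d\,\zeta\le-\frac1{100\iota}.$$
Adding these estimates proves the claim.

*Conclusion.* Let $\nu$ be the first step at which a hypothesis of the claim fails, with $\nu=n+1$ if there is none. Let $\Psi_\nu$ be the potential at the start of step $\nu$. Summing the claim gives
$$\mathbb E\Psi_\nu+\frac{\eta}{200\iota}\,\mathbb E[\nu-1]\le\Psi_0.$$
By Markov's inequality, each of the events $\Psi_\nu>8\Psi_0$ and $\nu=n+1$ has probability at most $1/8$. By Lemma 6, some $a$ is inaccurate with probability at most $2n\zeta\le1/4$. In every other case, step $\nu$ records a point with $h(\mu)\le\frac32h^*$. ∎

### C.4 Proof of Theorem 2

Suppose a phase starts with $h^*=F^*-b\in[1/(10K),2]$, as the first phase does. By Lemmas 6 and 7, except with probability $4n\iota\zeta+2^{-\iota}$, every call in the phase satisfies its event $\mathcal G$ and some run succeeds. Then
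$$0.9h^*\le\hat a\le1.65h^*.$$

If $\hat a>1/K$, the next phase starts with gap $h^*-\hat a/2$. This is at most $0.55h^*$ and at least $(1/1.65-1/2)\hat a>1/(10K)$. If $\hat a\le1/K$, the final action has loss at most $F^*+2/K$.

By induction, with probability at least $1-\delta/2$ there are at most $\iota$ phases, and all $N\le2n\iota^2=O(d^3\iota^7)$ calls satisfy $\mathcal G$. Lemma 6(2), the Cauchy–Schwarz inequality and $F^*\le f^*+1/K$ then give, for all $t\le K$,
$$\mathfrak R^t\le C\iota^2\Big(N\sum_{k\le t}\varepsilon_k^2\Big)^{1/2}+C\iota^4N+3.$$
Lemma 10 with $\xi_k=\varepsilon_k^2/8$ gives $\sum_{k\le t}\varepsilon_k^2\le2V_t+16\iota$ for all $t$, except with probability $\zeta\le\delta/2$. ∎

### C.5 Proofs of Corollaries 3 and 4

For Corollary 3, substitute $V_K\le\sigma^2K+\rho\,\mathfrak R^K$ into Theorem 2 and solve for $\mathfrak R^K$. If $y_k\in[0,1]$, then $\sigma_k^2\le f(x_k)$, so we may take $\sigma^2=f^*$ and $\rho=1$.

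For Corollary 4, run Algorithm 2 on the concatenated steps, with $KH$ rounds and $\delta=1/(KH)$. Use the failure indicator as the observation, and let $t$ be the random total number of steps.

Couple each episode with one whose failure probability is always $f^*$. The latter attains the optimal value. The two returns differ only if the agent suffers a failure that the coupled episode avoids. Hence the expected episodic regret is at most $\mathbb E\mathfrak R^t$.

Moreover, $\mathbb EV_t$ is at most the expected number of failures, which is at most $K$. Apply Theorem 2 and Jensen's inequality. The additive term is absorbed because the episodic regret is at most $K$ and $\min\{K,d^3\}\le d^{1.5}\sqrt K$. ∎

## Appendix D. Missing Proofs in Section 5

### D.1 Proof of Lemma 9

An update keeps $\hat M$ positive definite and multiplies $\det\hat M^{-1}$ by $1+\alpha$. Consider the potential $\operatorname{tr}(\hat M^{-1}M)-\log\det(\hat M^{-1}M)$. It is nonnegative and starts at most at $(d+1)(1+2\log(1/\epsilon))$. Each update changes it by $\alpha r-\log(1+\alpha)\le-0.4$. ∎

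### D.2 The Hard Instances

Throughout, $d$ is sufficiently large. Put
$$m=\lfloor d/4\rfloor,\qquad\ell=\lceil d/200\rceil,\qquad\tau=d^{-2},\qquad\epsilon=d^{-3}.$$
Let $A\in\mathbb R^{2m\times d}$ have independent $N(0,1/(64d))$ entries, conditioned on $\|A\|_{\rm op}\le1/4$. The conditioning event has probability at least $1/2$. Let $A_1$ and $A_2$ be the first and last $m$ rows of $A$. Let $u$ be an independent uniform unit vector.

Define $g$ by (1), and put $w(x)=\|Ax\|+\epsilon$. The function $g$ is convex and takes values in $[0,1/4]$ on $\mathbb B(1)$. Since $\dim\ker A\ge d/2$, we have $\|\Pi_{\ker A}u\|\ge1/2$ with probability at least $0.9$. In that case $\min g=0$.

The loss is $f=\theta g$, for a scale $\theta$ specified below. Put $\Gamma=d^3/\theta^2$, and let $T$ be the first time at which $\sum_{k\le T}w(x_k)\ge\Gamma$. Then $T\le K_0:=\lceil\Gamma/\epsilon\rceil$.

**Noise for part (b).** Take $\theta=1$ and Bernoulli observations.

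**Noise for part (a).** Assume first that $V\ge16d^3$. Take $\theta=2d^{1.5}/\sqrt V\le1/2$, so that $\Gamma=V/4$. Apply Lemma 9 to $M=\operatorname{diag}(A^\top A,0)+\epsilon^2I$ and the vectors $z_k=(x_k,1)$. After the updates of round $k$, set $s_k^2=(z_k^\top\hat Mz_k)^{1/2}$. Then
$$w(x_k)/3\le s_k^2\le3w(x_k)\le1.$$
For $k\le T$, the observation takes the values $\pm s_k$ and has mean $f(x_k)$. After round $T$ there is no noise. Hence $V_K\le3(\Gamma+1)\le V$.

In both parts, $K_0\le K$ and $\log K_0\le2cd$.

**A one-round bound.** Fix a round $k\le T$, and write $g_k=g(x_k)$ and $w_k=w(x_k)$. Suppose we replace $g_k$ by a value $g'$ with $0<g'\le\max\{\sqrt2\|Ax_k\|,3\epsilon\}$. The divergence from the true observation law to the modified one satisfies
$$\mathrm{kl}_k\le15\,\theta^2\,\frac{(g_k-g')^2}{g'}.\tag{5}$$

To see this, bound KL by $\chi^2$. In part (b), $\chi^2=(g_k-g')^2/(g'(1-g'))$ and $g'\le1/2$. In part (a), $\chi^2=\theta^2(g_k-g')^2/(s_k^2-\theta^2g'^2)$. Here $\theta^2g'^2\le w_k/8$, so the denominator is at least $w_k/5\ge g'/15$. The same estimate gives $f(x_k)<s_k$, so the observations are well defined.

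### D.3 Few Directions Near the Kernel Are Found

Call round $k$ *near* if $\|Ax_k\|\le3\epsilon$. Maintain a subspace $S$, initially $\{0\}$. Whenever a near round has $\operatorname{dist}(x_k,S)>\tau$, replace $S$ by the span of $S$ and $x_k$.

**Lemma 11.** *With probability at least $0.9$, we have $\dim S<\ell$ at time $T$.*

*Proof.* Let $\mathcal E$ be the event that there are rounds $k_1<\dots<k_\ell\le T$ such that, for every $j$,
$$\|A_1x_{k_j}\|\le3\epsilon\quad\text{and}\quad\operatorname{dist}\big(x_{k_j},\operatorname{span}(x_{k_1},\dots,x_{k_{j-1}})\big)>\tau.$$
It suffices to show that $\mathcal E$ has probability at most $0.1$.

*A reference law.* Let $\omega$ consist of $T$ and, in part (a), the round and the value of $\alpha$ of every update of $\hat M$ up to time $T$. By Lemma 9, $\omega$ lies in a fixed set $\Omega$ with
$$\log|\Omega|\le Cd\log d\,\log K_0.$$
The values $s_k$ are determined by $\omega$ and the actions.

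Let $\mathbb P$ be the true joint law of $A$, $u$, $\omega$ and the transcript up to time $T$. Under the reference law $\mathbb Q$, the matrix $A$ is an unconditioned Gaussian, $u$ is uniform, and $\omega$ is uniform on $\Omega$, all independently. The learner is run with $T$ and $s_k$ computed from $\omega$. Its observations are generated with $g$ replaced by
$$g'(x)=\max\big\{\sqrt2\,\|A_2x\|,\ \epsilon(1-2\langle u,x\rangle)\big\}.$$
When this does not define a valid distribution, we use a fixed one. This never happens on the support of $\mathbb P$.

*The event $\mathcal E$ is rare under $\mathbb Q$.* Under $\mathbb Q$, the transcript is independent of $A_1$. Fix the transcript and rounds $k_1,\dots,k_\ell$ that satisfy the distance condition. Given $A_1x_{k_1},\dots,A_1x_{k_{j-1}}$, the $m$ coordinates of $A_1x_{k_j}$ are independent Gaussians with standard deviation at least $\tau/(8\sqrt d)$. Each lies in $[-3\epsilon,3\epsilon]$ with probability at most $20/\sqrt d$. A union bound gives
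$$\mathbb Q(\mathcal E)\le K_0^\ell\,(20/\sqrt d)^{m\ell},\qquad\text{so}\qquad\log\frac1{\mathbb Q(\mathcal E)}\ge\frac{d^2\log d}{C}.\tag{6}$$

*The two laws are close.* Comparing their densities gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log(2|\Omega|)+\mathbb E_{\mathbb P}\sum_{k\le T}\mathrm{kl}_k.$$
Rounds with $Ax_k=0$ contribute nothing. For the others, put $\beta_k=\|A_2x_k\|^2/\|Ax_k\|^2$. Then
$$|g(x_k)-g'(x_k)|\le|1-2\beta_k|\,\|Ax_k\|,\qquad g'(x_k)\ge\sqrt{2\beta_k}\,\|Ax_k\|.$$
By (5), we get $\mathrm{kl}_k\le15\,\theta^2w_k\,(1-2\beta_k)^2/\sqrt{2\beta_k}$.

Under $\mathbb P$, the interaction depends on $A$ only through $A^\top A$. The prior is invariant under $A\mapsto OA$ for orthogonal $O$. Hence, given $A^\top A$, $u$ and the whole transcript, the vector $Ax_k/\|Ax_k\|$ is uniform on the sphere of $\mathbb R^{2m}$. So $\beta_k$ has conditional law $\mathrm{Beta}(m/2,m/2)$, for which
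$$\mathbb E(1-2\beta_k)^4=\frac3{(m+1)(m+3)},\qquad\mathbb E\frac1{2\beta_k}=\frac{m-1}{m-2}.$$
By the Cauchy–Schwarz inequality, the conditional mean of $\mathrm{kl}_k$ is at most $C\theta^2w_k/d$. Since $\sum_{k\le T}w_k\le\Gamma+1$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cd^2+Cd\log d\,\log K_0.\tag{7}$$

Combining (3), (6) and (7) gives $\mathbb P(\mathcal E)\le C/\log d+Cc$. This is at most $0.1$ for small $c$ and large $d$. ∎

### D.4 The Objective Stays Hidden

Halt the interaction as soon as $\dim S=\ell$ or $\|\Pi_Su\|>1/5$, before the observation of that round is made. If neither happens, halt after round $T$.

**Lemma 12.** *With probability at least $0.8$, we have $\|\Pi_Su\|\le1/5$ when the interaction halts.*

*Proof.* Condition on $A$. In a round that is not near, $g(x_k)=\|Ax_k\|$ does not depend on $u$. Define an ideal interaction in which every near round uses $\langle u,\Pi_Sx_k\rangle$ in place of $\langle u,x_k\rangle$, with $S$ taken after its update in that round.

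Before halting, the modified value $g'$ in a near round satisfies $0.6\epsilon\le g'\le3\epsilon$ and $|g_k-g'|\le2\epsilon\tau$. By (5), the divergence from the true halted interaction to the ideal one is at most
$$100\,\theta^2\epsilon\tau^2K_0\le200/d.$$
By Pinsker's inequality, their total variation distance is at most $10/\sqrt d$.

In the ideal interaction, let $e_1,e_2,\dots$ be the Gram–Schmidt basis of $S$. After halting, complete it to $\ell$ orthonormal vectors by a fixed rule. Each $e_j$ depends on $u$ only through $\langle u,e_1\rangle,\dots,\langle u,e_{j-1}\rangle$. By rotational invariance, $(\langle u,e_j\rangle)_{j\le\ell}$ has the law of $\ell$ fixed coordinates of $u$.

Thus $\mathbb E\|\Pi_Su\|^2\le\ell/d$ in the ideal interaction. By Markov's inequality, the true probability of halting with $\|\Pi_Su\|>1/5$ is at most $25\ell/d+10/\sqrt d\le0.2$. ∎

### D.5 Proof of Theorem 8

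With probability at least $1/2$, we have $\min g=0$ and the conclusions of Lemmas 11 and 12 both hold. On this event the interaction reaches round $T$.

Every near round $k\le T$ then has $\langle u,x_k\rangle\le1/5+\tau\le1/4$, so $g(x_k)\ge\epsilon/2$. Every other round has $g(x_k)>3\epsilon$. In both cases $w(x_k)\le3g(x_k)$, and therefore
$$\mathfrak R^K\ge\theta\sum_{k\le T}g(x_k)\ge\frac{\theta\Gamma}3.$$
Averaging over the prior, some pair $(A,u)$ with $\min g=0$ has $\mathbb E\mathfrak R^K\ge\theta\Gamma/6$. This equals $d^3/6$ in part (b) and $d^{1.5}\sqrt V/12$ in part (a).

Finally, if $V<16d^3$, take the instances built for the budget $16d^3$ and multiply all losses and observations by $\sqrt{V/(16d^3)}$. ∎
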